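# Underestimating the hypomonotonicity constant in proximal methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal-extragradient method of Gárciga Otero and Iusem applies to operators which are $\rho$-hypomonotone with respect to a regularizing function $f$. It requires parameters $\rho_k\ge\rho$, and so excludes the classical proximal point method, for which $\rho_k=0$. We study how far below $\rho$ the parameters can go if every generated sequence is to be bounded, with zeroes as its only weak accumulation points. Solvability of the subproblems is not part of this requirement.

Under the standard assumptions on $f$, large constant steps compensate for a fixed deficit if and only if $f$ satisfies a global convexity inequality. For $f=\frac12\|\cdot\|^2$ in a uniformly convex and uniformly smooth space, the critical step of the classical method is $2K\rho$, where $K$ is the 2-smoothness constant. For the $r$-th power of the norm of $L^p[0,1]$, with $r>\min\{p,2\}$, we find a summability condition which is necessary and sufficient. For $r=p<2$ and dimension at least three, orbits of period three persist after those of period two have disappeared. We also answer a question left open by the same authors: in their proximal-projection method, strong convergence of the errors to zero cannot simply be omitted, but weak convergence suffices.

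**Key words:** hypomonotone operator, regularizing function, proximal point algorithm, critical step, periodic orbit.

## 1 Introduction

This paper concerns proximal methods for the inclusion $0\in T(x)$, where $T:B\to\mathcal P(B^*)$ is a point-to-set operator, not necessarily monotone, on a reflexive real Banach space. Given a regularizing function $f$ and steps $\gamma_k>0$, the classical method is

$$0\in\gamma_kT(x^{k+1})+f'(x^{k+1})-f'(x^k).\tag{1}$$

For maximal monotone $T$, it was analyzed in [10] in Hilbert spaces and in [2] in Banach spaces. Pennanen [9] showed that in a Hilbert space, with $f=\frac12\|\cdot\|^2$, it is enough that $T^{-1}+\rho I$ be maximal monotone and that $\inf\gamma_k>2\rho$. Inexact, relaxed and preconditioned versions appear in [8], [3] and [5]. The constant $2$ cannot be lowered, see [7].

Much less is known outside Hilbert spaces. Explicit methods in $\ell_p$ norms, under a related condition, were considered in [4]. The closest work is that of Gárciga Otero and Iusem [6]. They call $T$ $(f,\rho)$-hypomonotone when $T^{-1}+\rho f_*'$ is monotone, $f_*$ being the conjugate of $f$. The exact form of their method is

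$$v^k\in T(z^k),\qquad x^{k+1}=z^k+\rho_kf_*'(v^k),\qquad f'(x^{k+1})=f'(x^k)-\gamma_kv^k.\tag{2}$$

For maximal $T$ with zeroes, and $\rho_k\ge\rho$, they prove that $\{x^k\}$ is bounded and that its weak accumulation points are zeroes. Since (1) is the case $\rho_k=0$ of (2), this leaves open whether Pennanen's step condition has a counterpart in Banach spaces. More generally, it says nothing about a user who underestimates $\rho$.

Our first objective is to find the limits of this convergence theorem. In Section 3 we consider a fixed deficit $\rho-\rho_k>0$. Large constant steps make up for it exactly when $f$ satisfies a weak form of assumption H5, which was introduced in [6] for the different purpose of localization. Otherwise there are periodic orbits for every deficit and every step.

For $f=\frac12\|\cdot\|^2$ we compute the critical step, allowing for relative errors. For (1) in $L^p$, $p\ge2$, of dimension at least two, it equals $2(p-1)\rho$. For $f=\frac1p\|\cdot\|_p^p$ with $p<2$, the critical step of (1) is $2\rho^{p-1}$ on the real line, and it is strictly larger from dimension three on. In the latter case we determine it only up to a factor $4/3$.

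In Section 4 we treat the powers of the norm of $L^p[0,1]$ for which no constant step works, and we characterize all admissible sequences $\{\gamma_k\}$, $\{\rho_k\}$. For (1), the necessary and sufficient condition is

$$\sum_k\gamma_k^{-2/(p-2)}<\infty\ \ \text{ if } f=\tfrac1p\|\cdot\|_p^p,\ p>2;\qquad \sum_k\gamma_k^{-p/(2-p)}<\infty\ \ \text{ if } f=\tfrac12\|\cdot\|_p^2,\ p<2.$$

Under a mild regularity assumption on the parameters, necessity is shown by an example in which every subproblem has exactly one solution.

Finally, Section 5 settles the open problem on error terms stated after Theorem 2 of [6].

## 2 Preliminaries

Throughout, $B\ne\{0\}$ is reflexive and $\rho>0$. The function $f:B\to\mathbb R$ is strictly convex and Gâteaux differentiable, with $f(0)=0$. We write $g=f_*$, and we assume that $g'$ is continuous at $0$ and that $g'(0)=0$. Thus $g\ge g(0)=0$. The Bregman distance is $D_f(x,y)=f(x)-f(y)-\langle x-y,f'(y)\rangle$. We always impose the following assumptions of [6].

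**H1:** Each $D_f(x,\cdot)$ has bounded level sets.

**H2:** $\inf\{D_f(y,x): x\in C,\ \|y-x\|\ge t\}>0$ for every bounded $C$ and every $t>0$.

**H3:** $f'$ is uniformly continuous on bounded sets.

**H4:** $f'$ is surjective.

Then $g'=(f')^{-1}$ and $D_f(x,y)=D_g(f'(y),f'(x))$. All these assumptions hold for $f=\frac1r\|\cdot\|^r$, $r>1$, when $B$ is uniformly convex and uniformly smooth [6, Section 2]. We will use the formula

$$D_g(\eta+h,\eta)=\int_0^1\langle g'(\eta+th)-g'(\eta),h\rangle\,dt.\tag{3}$$

Let $T_\rho=(T^{-1}+\rho g')^{-1}$. By [6, Lemma 1], $T$ is maximal $(f,\rho)$-hypomonotone if and only if $T_\rho$ is maximal monotone, and the two operators have the same zeroes. We denote by $\mathcal H$ the class of maximal $(f,\rho)$-hypomonotone operators which have a zero. Every maximal monotone $M$ with a zero equals $T_\rho$ for some $T\in\mathcal H$, namely $T=(M^{-1}-\rho g')^{-1}$. Our examples will be specified through $T_\rho$.

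The next method is Algorithm 1 of [6], without the restriction $\rho_k\ge\rho$. We always assume that $\sigma\in[0,1)$, that $\inf\gamma_k>0$, and that $\{\rho_k\}$ is nonnegative and bounded.

**Algorithm 1.** Given $x^k$, find $z^k$ and $v^k\in T(z^k)$ such that the points

$$y^k=z^k+\rho_kg'(v^k),\qquad x^{k+1}=g'\big(f'(x^k)-\gamma_kv^k\big)$$

satisfy $D_f(y^k,x^{k+1})\le\sigma D_f(y^k,x^k)$.

For $\sigma=0$ this is (2), which we call the exact method. We write

$$\xi^k=f'(x^k),\qquad \eta^k=f'(y^k),\qquad d^k=\xi^{k+1}-\xi^k=-\gamma_kv^k,\qquad D_k=D_f(y^k,x^k).$$

The two requirements of the algorithm then become

$$v^k\in T_\rho(w^k),\quad\text{where } w^k=y^k+(\rho-\rho_k)g'(v^k),\tag{4}$$

$$D_g(\xi^{k+1},\eta^k)\le\sigma D_g(\xi^k,\eta^k)=\sigma D_k.\tag{5}$$

**Definition 1.** *Algorithm 1, with given $\sigma$, $\{\gamma_k\}$ and $\{\rho_k\}$, is* reliable *if, for every $T\in\mathcal H$, each infinite sequence $\{x^k\}$ which it generates is bounded and has all its weak accumulation points in $T^{-1}(0)$.*

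By [6, Theorem 1], the algorithm is reliable when $\rho_k\ge\rho$ for all $k$. Reliability does not assert that the subproblems have solutions.

Suppose that $f=\frac1r\|\cdot\|^r$, so that $g=\frac1s\|\cdot\|^s$ with $1/r+1/s=1$. We then put

$$\lambda_k=(\rho-\rho_k)\gamma_k^{1-s}.$$

In this case a step of the exact method amounts to solving

$$-d^k/\gamma_k\in T_\rho(w^k),\qquad w^k=g'(\xi^k+d^k)-\lambda_kg'(d^k).\tag{6}$$

If $\dim B<\infty$ and $\lambda_k<1$, then (6) has a solution. Indeed, it asks for a zero of the sum of a continuous coercive map and a maximal monotone operator whose domain contains $0$ (see [12, Theorem 32.A]).

The first lemma isolates the part of the analysis in [6] which does not depend on $\rho_k\ge\rho$.

**Lemma 1.** *Let $\{x^k\}$ be generated by Algorithm 1 for $T\in\mathcal H$. Let $\bar x$ be a zero of $T$, and put $E_k=D_f(\bar x,x^k)$.*

*i) $E_{k+1}\le E_k-(1-\sigma)D_k+(\rho-\rho_k)\gamma_k\langle g'(v^k),v^k\rangle$. For a power of the norm, the last term equals $\lambda_k\|d^k\|^s$.*

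*ii) If $\{x^k\}$ is bounded and $D_k\to0$, then all weak accumulation points of $\{x^k\}$ are zeroes of $T$.*

*iii) The hypotheses of (ii) hold if $E_{k+1}\le E_k-cD_k+\epsilon_k(1+E_k)$ for all large $k$, where $c>0$, $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$.*

*Proof.* Expanding the Bregman distances gives

$$E_{k+1}-E_k=D_f(y^k,x^{k+1})-D_k+\gamma_k\langle\bar x-y^k,v^k\rangle.$$

By (4) and monotonicity, $\langle\bar x-w^k,v^k\rangle\le0$. This proves (i).

In (ii), H2 gives $y^k-x^k\to0$ and $y^k-x^{k+1}\to0$. Hence $v^k\to0$ by H3, and so $w^k-x^k\to0$. The claim follows from (4), because the graph of $T_\rho$ is demiclosed.

In (iii), $1+E_k$ is bounded because $\prod(1+\epsilon_k)$ converges. Thus $\{x^k\}$ is bounded by H1, and summation gives $\sum D_k<\infty$. $\square$

## 3 Constant steps

By *constant parameters* we mean $\gamma_k=\gamma$ and $\rho_k=\rho-\theta$, with a deficit $\theta\in(0,\rho]$. We begin with a way of producing orbits of period two. It extends the scalar example $T=-I/\rho$, $\gamma=2\rho$ of the Hilbertian theory.

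**Lemma 2.** *Consider constant parameters. Take $\xi^+\ne\xi^-$ in $B^*$, and let $v=(\xi^+-\xi^-)/\gamma$. Suppose that $\eta^\pm\in B^*$ satisfy $D_g(\xi^\mp,\eta^\pm)\le\sigma D_g(\xi^\pm,\eta^\pm)$. Put $w^\pm=g'(\eta^\pm)+\theta g'(\pm v)$, and suppose that $\langle w^+-w^-,v\rangle\ge0$.*

*Then, for some $T\in\mathcal H$, Algorithm 1 generates a sequence alternating between $g'(\xi^+)$ and $g'(\xi^-)$. At least one of these points is not a zero, so the algorithm is not reliable.*

*Proof.* Let $H=\{x:\langle2x-w^+-w^-,v\rangle=0\}$. If $\langle w^+-w^-,v\rangle=0$, let $T_\rho$ be the normal cone operator $N_H$. Otherwise let

$$T_\rho(x)=\frac{\langle2x-w^+-w^-,v\rangle}{\langle w^+-w^-,v\rangle}\,v.$$

In both cases $T_\rho$ is maximal monotone, its set of zeroes is $H$, and $\pm v\in T_\rho(w^\pm)$. Thus (4) and (5) hold for the step from $\xi^\pm$ to $\xi^\mp$. Since $\langle g'(\xi^+)-g'(\xi^-),v\rangle>0$, the two iterates do not both lie in $H$. $\square$

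For the exact method $\eta^\pm=\xi^\mp$, and the condition of Lemma 2 reads

$$\langle g'(\xi^+)-g'(\xi^-),v\rangle\le\theta\langle g'(v)-g'(-v),v\rangle.\tag{7}$$

By monotonicity of $T_\rho$, (7) is also necessary for such an orbit.

### 3.1 The role of assumption H5

Assumption H5 of [6] asks for a nondecreasing $\phi$ such that $g(\delta(\xi-\eta))\le\phi(\delta)D_g(\xi,\eta)$ for all $\delta>0$ and all $\xi,\eta\in B^*$. We need this inequality for a single $\delta$ only. By convexity of $g$, the factor $\phi(\delta)$ can then be removed by decreasing $\delta$. We are led to the following condition.

**H5₀:** There exists $\delta\in(0,1]$ such that $g(\delta(\xi-\eta))\le D_g(\xi,\eta)$ for all $\xi,\eta\in B^*$.

**Theorem 1.** *Let $f$ be as in Section 2. The following statements are equivalent.*

*i) $f$ satisfies H5₀.*

*ii) For every $\sigma\in[0,1)$ there exists $\gamma$ such that Algorithm 1 is reliable whenever $\gamma_k\ge\gamma$ for all $k$, whatever the sequence $\{\rho_k\}$.*

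*iii) The exact method is reliable for some choice of constant parameters.*

*If they fail, then for every choice of constant parameters the exact method has an orbit of period two for some $T\in\mathcal H$.*

*Proof.* Assume (i). Convexity gives $\langle g'(\eta),\eta\rangle\le g(2\eta)$. Hence H5₀ with $\xi=0$ yields $g(-\delta\eta)\le g(2\eta)$, that is, $g(-\delta^2h/2)\le g(\delta h)$ for all $h$. Replacing $\delta$ by $\delta^2/2$, we may assume that $g(\pm\delta(\xi-\eta))\le D_g(\xi,\eta)$.

Since $\gamma_kv^k=(\xi^k-\eta^k)-(\xi^{k+1}-\eta^k)$, convexity and (5) give

$$g(\delta\gamma_kv^k/2)\le D_k.$$

Fix $v\neq0$ and consider the nondecreasing function $m(t)=g(tv)/t$. We have

$$g(2tv)\ge2g(tv)+D_g(2tv,tv)\ge2g(tv)+g(\delta tv),$$

so that $m(2t)\ge(1+\delta/2)\,m(\delta t)$. Iterating, we find that $m(t)/m(2)\to\infty$ as $t\to\infty$, uniformly in $v$. Therefore there is $\gamma$ such that $\gamma_k\ge\gamma$ implies

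$$\rho\gamma_k\langle g'(v^k),v^k\rangle\le\rho\gamma_k\,g(2v^k)\le\tfrac{1-\sigma}2\,g(\delta\gamma_kv^k/2)\le\tfrac{1-\sigma}2D_k.$$

Now (ii) follows from Lemma 1. Clearly (ii) implies (iii).

Finally, fix constant parameters and suppose that no pair $\xi^+\ne\xi^-$ satisfies (7). By (3),

$$D_g(\eta+h,\eta)\ge\theta\int_0^1\langle g'(th/\gamma)-g'(-th/\gamma),h\rangle\,dt=\theta\gamma\,[g(h/\gamma)+g(-h/\gamma)],$$

which implies H5₀. Thus, if H5₀ fails, Lemma 2 applies for all constant parameters. This proves that (iii) implies (i), and also the last assertion. $\square$

### 3.2 The square of the norm

Let $f=\frac12\|\cdot\|^2$. Let $K\in[1,\infty]$ be the least constant such that

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2K\|h\|^2\qquad(x,h\in B).$$

Equivalently, $K$ is the least constant such that $D_f(x+h,x)\le\frac K2\|h\|^2$. The functions $D_f(x+\cdot,x)$ and $D_g(f'(x)+\cdot,f'(x))$ are conjugate. Hence $K$ is also the least constant such that

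$$D_g(\xi,\eta)\ge\tfrac1{2K}\|\xi-\eta\|^2\qquad(\xi,\eta\in B^*).\tag{8}$$

We have $K=1$ exactly in Hilbert spaces. In an $L^p$ space of dimension at least two, $K=p-1$ for $p\ge2$ (see [1]), and $K=\infty$ for $p<2$.

**Theorem 2.** *Let $B$ be uniformly convex and uniformly smooth, let $f=\frac12\|\cdot\|^2$, and put $\kappa=(1-\sqrt\sigma)/(1+\sqrt\sigma)$.*

*i) If $K<\infty$ and $\sup_k(\rho-\rho_k)/\gamma_k<\kappa/(2K)$, then Algorithm 1 is reliable.*

*ii) For constant parameters with $\theta/\gamma>\kappa/(2K)$, it is not reliable, and it has an orbit of period two for some $T\in\mathcal H$.*

*Proof.* By (5) and (8),

$$\|d^k\|\le\|\xi^k-\eta^k\|+\|\xi^{k+1}-\eta^k\|\le(1+\sqrt\sigma)\sqrt{2KD_k}.$$

Since $\kappa(1+\sqrt\sigma)^2=1-\sigma$, item (i) follows from Lemma 1.

For (ii), let $\lambda=\theta/\gamma$. We claim that there are $\eta\in B^*$ and a unit vector $u\in B^*$ such that $G(t)=g(\eta+tu)$ is twice differentiable at $0$, with $\kappa G''(0)<2\lambda$. Otherwise $G''\ge2\lambda/\kappa$ almost everywhere on every line. Since $G'$ is monotone, (3) would give $D_g(\xi,\eta)\ge(\lambda/\kappa)\|\xi-\eta\|^2$ for all $\xi,\eta$. This contradicts the optimality of $K$ in (8).

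If $G''(0)<2\lambda$, put $c=1$. If not, then $G''(0)>0$ and $\kappa<1$, and we choose $c\in(\kappa,1)$ with $cG''(0)<2\lambda$. For small $t>0$ let

$$\xi^\pm=\eta\pm tu,\qquad\eta^\pm=\eta\mp ctu.$$

The error condition of Lemma 2 is trivial if $c=1$. If $c<1$, it holds for small $t$, because

$$\frac{D_g(\xi^\mp,\eta^\pm)}{D_g(\xi^\pm,\eta^\pm)}\longrightarrow\Big(\frac{1-c}{1+c}\Big)^2<\sigma\qquad(t\to0).$$

Moreover $v=2tu/\gamma$, and

$$\langle w^+-w^-,u\rangle=G'(-ct)-G'(ct)+4\lambda t=\big(4\lambda-2cG''(0)\big)t+o(t).$$

This is positive for small $t$, so Lemma 2 applies. $\square$

In particular, the critical step of (1) is $2K\rho$. Among these spaces, the condition $\inf\gamma_k>2\rho$ guarantees reliability in Hilbert spaces and in no others.

### 3.3 Orbits of period three

We turn to the function for which H5 is verified in [6]. Here orbits of period two do not determine the critical step.

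**Theorem 3.** *Let $B=L^p(\Omega)$ with $1<p<2$, let $1/p+1/q=1$, and let $f=\frac1p\|\cdot\|_p^p$. Consider the exact method with constant parameters.*

*i) An orbit of period two exists for some $T\in\mathcal H$ if and only if $\gamma\le2\theta^{p-1}$. In that case the method is not reliable.*

*ii) If $\dim B=1$, the method is reliable for every $\gamma>2\theta^{p-1}$.*

*iii) There exists $c_p>2$ with the following property. If $\dim B\ge3$ and $2\theta^{p-1}\le\gamma\le c_p\theta^{p-1}$, then some $T\in\mathcal H$ has an orbit of period three which contains no zero of $T$.*

*iv) In every dimension, the method is reliable if $\gamma>2(q\theta/2)^{p-1}$.*

*Proof.* Let $\varphi(t)=|t|^{q-2}t$ and $\lambda=\theta\gamma^{1-q}$. Then $\gamma\le2\theta^{p-1}$ is equivalent to $\lambda\ge2^{1-q}$. The scalar inequality $(\varphi(a)-\varphi(b))(a-b)\ge2^{2-q}|a-b|^q$ gives

$$\langle g'(\xi)-g'(\eta),\xi-\eta\rangle\ge2^{2-q}\|\xi-\eta\|^q,\tag{9}$$

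with equality for $\eta=-\xi$. Thus (7) can be satisfied exactly when $\lambda\ge2^{1-q}$, which proves (i). By (3) and (9), $D_k\ge q^{-1}2^{2-q}\|d^k\|^q$, so (iv) follows from Lemma 1.

For (ii), we may take $B=\mathbb R$, and we have $\lambda<2^{1-q}$. Suppose that $d^{k+1}>0$ and $d^{k+1}>d^k$. Monotonicity in (6) gives $w^{k+1}\le w^k$. By (9),

$$(2^{2-q}-\lambda)\varphi(d^{k+1})\le-\lambda\varphi(d^k).$$

Hence $d^k<0$ and $|d^{k+1}|\le c|d^k|$, with a fixed $c<1$. The case $d^{k+1}<0$ is symmetric. So $|d^k|$ is nonincreasing, and it shrinks by the factor $c$ at each change of sign.

Let $\bar x$ be a zero. If $d^k>0$ then $w^k\le\bar x$, that is, $x^{k+1}\le\bar x+\lambda\varphi(d^k)\le\bar x+\lambda|d^0|^{q-1}$. Thus $\{x^k\}$ is bounded above, and likewise below. Either $d^k$ changes sign infinitely often or $\{\xi^k\}$ is eventually monotone. In both cases $d^k\to0$, and Lemma 1(ii) applies.

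For (iii), three disjointly supported unit vectors span a copy of $\ell_q^3$ in $B^*$. In it consider the cyclic shifts

$$\xi^0=(-1,1-\epsilon,1+\epsilon),\quad\xi^1=(1-\epsilon,1+\epsilon,-1),\quad\xi^2=(1+\epsilon,-1,1-\epsilon),$$

extended periodically. Then $d^0=(2-\epsilon,2\epsilon,-2-\epsilon)$, so $\|d^0\|^q\ge2^{q+1}$ by convexity. On the other hand,

$$\langle g'(\xi^1),d^0\rangle=(1-\epsilon)^{q-1}(2-\epsilon)+2\epsilon(1+\epsilon)^{q-1}+2+\epsilon=4-2(q-2)\epsilon+O(\epsilon^2).$$

Since $q>2$, we can fix $\epsilon>0$ such that $\lambda_*=\langle g'(\xi^1),d^0\rangle/\|d^0\|^q$ lies in $(0,2^{1-q})$. Put $c_p=\lambda_*^{1-p}>2$. The range of $\gamma$ in (iii) corresponds to $\lambda_*\le\lambda\le2^{1-q}$.

Define $w^k$ by the formula in (6). The number $\langle w^i,d^j\rangle$ depends only on $i-j$ modulo 3, and

$$A:=-\langle w^k,d^k\rangle=(\lambda-\lambda_*)\|d^0\|^q\ge0.$$

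Since $d^0+d^1+d^2=0$, for distinct $i,j\in\{0,1,2\}$ we get

$$\langle w^i-w^j,d^j-d^i\rangle=2A+\langle w^0,d^1+d^2\rangle=3A\ge0.$$

Thus the three pairs $(w^k,-d^k/\gamma)$, together with $(0,0)$, form a monotone set. Let $T_\rho$ be a maximal monotone extension of it. Then (6) holds for all $k$.

If $x^k$ were a zero, monotonicity would give $\langle w^k-x^k,d^k\rangle\le0$. This means $\langle g'(\xi^{k+1})-g'(\xi^k),d^k\rangle\le\lambda\|d^k\|^q$, which contradicts (9). $\square$

Since $(q/2)^{p-1}<4/3$, items (i) and (iv) locate the critical step within a factor $4/3$. We have not determined its exact value in dimension greater than one.

## 4 Variable parameters in $L^p$

In this section $B=L^p[0,1]$ with $1<p<\infty$, and $f=\frac1r\|\cdot\|_p^r$. We denote by $q$ and $s$ the exponents conjugate to $p$ and $r$, and we put $Q=\max\{q,2\}$. The modulus of convexity of $L^q$ is of power type $Q$. Hence the inequality of Xu and Roach [11, Theorem 1] provides $c>0$ such that

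$$\langle g'(\xi)-g'(\eta),\xi-\eta\rangle\ge c\,\max\{\|\xi\|,\|\eta\|\}^{s-Q}\|\xi-\eta\|^Q\qquad(\xi\ne\eta).\tag{10}$$

If $r\le\min\{p,2\}$ then $s\ge Q$, and (3) and (10) imply H5₀. This case is covered by Theorem 1. For the rest of the section we assume that

$$r>\min\{p,2\},\quad\text{that is,}\quad s<Q.$$

The space $B^*$ contains a sequence $u_0,u_1,\dots$ which is isometrically equivalent to the unit vector basis of $\ell_Q$. For $q\ge2$ take disjointly supported unit vectors, and for $q<2$ take normalized independent centered Gaussian variables.

For $x\in B$ we write $x_j=\langle x,u_j\rangle$. Let $\varphi(t)=|t|^{Q-2}t$. For $\xi=\sum\xi_ju_j\ne0$, differentiating $g$ along $u_j$ gives

$$g'(\xi)_j=\|\xi\|^{s-Q}\varphi(\xi_j).\tag{11}$$

We recall that $\lambda_k=(\rho-\rho_k)\gamma_k^{1-s}$, and we write $\lambda_k^+=\max\{\lambda_k,0\}$.

**Theorem 4.** *Let $B=L^p[0,1]$ and $f=\frac1r\|\cdot\|_p^r$, with $r>\min\{p,2\}$. For any $\sigma\in[0,1)$, Algorithm 1 is reliable if and only if*

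$$\sum_{k=0}^\infty(\lambda_k^+)^{Q/(Q-s)}<\infty.\tag{12}$$

*Proof.* Assume (12), and let $\epsilon_k$ be the $k$-th term of the series. Below, $c$ and $C$ denote positive constants independent of $k$. Put

$$m=\max\{\|\xi^k-\eta^k\|,\|\xi^{k+1}-\eta^k\|\},\qquad N=\|\xi^k\|+2m.$$

Then $\|d^k\|\le2m$, and we may suppose that $m>0$. The norms of $\xi^k$, $\eta^k$ and $\xi^{k+1}$ are at most $N$. By (3), (5) and (10), $D_k\ge c\,m^QN^{s-Q}$. Young's inequality gives

$$\lambda_k\|d^k\|^s\le2^s\big(m^QN^{s-Q}\big)^{s/Q}\big(\epsilon_kN^s\big)^{1-s/Q}\le\tfrac{1-\sigma}4D_k+C\epsilon_kN^s.$$

If $m\le\|\xi^k\|$ then $N\le3\|\xi^k\|$. Otherwise $N\le3m$, and so $N^s\le CD_k$. Also $\|\xi^k\|^s\le C(1+E_k)$, because $E_k=f(\bar x)+g(\xi^k)-\langle\bar x,\xi^k\rangle$. Hence $N^s\le C(1+E_k+D_k)$ in both cases. Since $\epsilon_k\to0$, Lemma 1(i) gives, for large $k$,

$$E_{k+1}\le E_k-\tfrac{1-\sigma}2D_k+C\epsilon_k(1+E_k).$$

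Reliability follows from items (ii) and (iii) of Lemma 1.

Assume now that (12) fails. Let $t_k=\min\{(\lambda_k^+)^{1/(Q-s)},1/2\}$, so that $\sum t_k^Q=\infty$. Define $\xi^0=u_0$ and $\xi^{k+1}=\xi^k+\mu_ku_{k+1}$, where $\mu_k\ge0$ is determined by $\mu_k=t_k\|\xi^{k+1}\|$. Then $(1-t_k^Q)\|\xi^{k+1}\|^Q=\|\xi^k\|^Q$, and therefore $\|\xi^k\|\to\infty$.

Define $w^k$ by the formula in (6). By (11), $w^k_j\ge0$ for $j\ne k+1$, while

$$w^k_{k+1}=(t_k^{Q-s}-\lambda_k)\mu_k^{s-1}\le0.$$

The closed convex set $S=\{x: x_{k+1}\ge w^k_{k+1}\text{ for all }k\}$ contains $0$ and every $w^k$. Moreover $-d^k\in N_S(w^k)$. Thus (6) holds with $T_\rho=N_S$. This exact orbit is admissible for every $\sigma$, and $\|x^k\|=\|\xi^k\|^{s-1}\to\infty$. $\square$

In this example the iterates are themselves zeroes, and $d^k=0$ also solves each subproblem. One might therefore hope to avoid (12) by selecting solutions carefully, or by stopping at a zero. The next theorem rules out both remedies. As in the chain constructions of complexity theory, each step creates the next violated constraint.

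**Theorem 5.** *Let $B$ and $f$ be as in Theorem 4. Suppose that $1>\lambda_0\ge\lambda_1\ge\dots>0$ and that (12) fails. Then there exist $T\in\mathcal H$ and $x^0\in B$ such that every subproblem of the exact method started at $x^0$ has exactly one solution, no iterate is a zero of $T$, and $\|x^k\|\to\infty$.*

*Proof.* Put $t_k=\lambda_k^{1/(Q-s)}$. This sequence is nonincreasing, lies in $(0,1)$, and satisfies $\sum t_k^Q=\infty$.

We start with an a priori bound. Suppose that $w=g'(\xi+d)-\lambda_kg'(d)$ satisfies $\langle w,d\rangle\le0$. Then $R=\|\xi+d\|$ satisfies

$$R^s-R^{s-1}\|\xi\|\le\lambda_0(R+\|\xi\|)^s.$$

Since $\lambda_0<1$, we get $R\le\Lambda\|\xi\|$, where $\Lambda\ge1$ depends only on $\lambda_0$ and $s$.

Next we define the operator. Put

$$A_k=\Lambda^{k+1},\qquad Y_k=2(2A_k)^{s-1},\qquad L_k=2\Lambda^k/t_{k+1}.$$

Note that $L_k\ge2/t_k\ge 2$. Choose $\tau_k>0$ such that

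$$2\tau_k<A_k^{s-Q}\min\Big\{(t_k/2)^{Q-1},\ t_k^{Q-s}\min_{0\le h\le2A_k}\big[(t_k+h)^{s-1}-h^{s-1}\big]\Big\}.\tag{13}$$

Then choose successively $\varepsilon_k\in(0,1/2]$ so small that, with $\beta_k=\varepsilon_k\tau_k$,

$$8A_k\varepsilon_k\le t_k,\qquad\varepsilon_kY_{k+1}\le\tau_{k+1},\qquad2Q\varepsilon_kL_k^{Q-1}\le1,\qquad\beta_{k+1}\le\beta_k/2.\tag{14}$$

Let $T_\rho=N_S$, where

$$S=\{x\in B:\ x_{j+1}\ge\varepsilon_j(x_j-\tau_j)\ \text{ for all }j\ge0\}.$$

We have $0\in S$, so $T\in\mathcal H$. With $n_j=u_{j+1}-\varepsilon_ju_j$, constraint $j$ reads $\langle x,n_j\rangle\ge-\beta_j$.

We need a description of the normal cone. Since $\frac12\|\mu\|_Q\le\|\sum\mu_jn_j\|\le\frac32\|\mu\|_Q$, the $n_j$ have biorthogonal vectors $b_j\in B$, by the Hahn–Banach theorem. Suppose that $-d\in N_S(w)$. Then $d$ vanishes on the common kernel of the $n_j$, so $d=\sum\mu_jn_j$ with $\mu\in\ell_Q$. Testing with $w+tb_j$ shows that $\mu_j\ge0$, and that $\mu_j=0$ unless constraint $j$ is active at $w$. With $\mu_{-1}=0$, the coordinates of $d$ are

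$$d_j=\mu_{j-1}-\varepsilon_j\mu_j.$$

Take $\xi^0=u_0$. We prove by induction that $\xi=\xi^k$ is uniquely determined, lies in the span of $u_0,\dots,u_k$, and satisfies

$$1\le\|\xi\|\le\Lambda^k,\qquad\xi_k\ge t_k\|\xi\|,\qquad t_j/2\le\xi_j\le\Lambda^j\quad(j\le k).\tag{15}$$

This is clear for $k=0$. Assume it for $k$.

*Step 1: estimates.* Let $d=\sum\mu_jn_j$ with all $\mu_j\ge0$. Put $w=g'(\xi+d)-\lambda_kg'(d)$ and $R=\|\xi+d\|$. Suppose only that $\langle w,d\rangle\le0$. This holds for every solution of (6), because $0\in S$. The a priori bound gives

$$R\le A_k,\qquad\|d\|\le2A_k,\qquad\mu_j\le4A_k,\qquad\|w\|\le Y_k.$$

By (14), $\varepsilon_k\mu_k\le t_k/2$, and hence $\xi_k+d_k\ge t_k/2$. By (11),

$$w_j=a\varphi(\xi_j+d_j)-b\varphi(d_j),\qquad a=R^{s-Q},\quad b=(t_k/\|d\|)^{Q-s},$$

where we set $b=0$ if $d=0$. We claim that

$$w_k>2\tau_k.\tag{16}$$

If $d_k\le0$, then $w_k\ge a(t_k/2)^{Q-1}$, and (13) applies. Let $d_k>0$. By (15), $t_kR\le\xi_k+\|d\|$, so $t_kRd_k/\|d\|\le\xi_k+d_k$. Therefore $b\varphi(d_k)\le a(\xi_k+d_k)^{Q-s}d_k^{s-1}$, and

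$$w_k\ge a(\xi_k+d_k)^{Q-s}\big[(\xi_k+d_k)^{s-1}-d_k^{s-1}\big].$$

Since $\xi_k\ge t_k$, (16) again follows from (13).

If $k\ge1$, then (14) and (16) give $w_k>\varepsilon_{k-1}Y_k$. So constraint $k-1$ holds strictly at $w$.

*Step 2: a solution has $\mu_k>0$ and $\mu_j=0$ for $j>k$.* Let $d$ solve (6). For $j>k$ we have $w_j=(a-b)\varphi(d_j)$. Constraint $k$ and (16) give $w_{k+1}>\beta_k$, so $d\ne0$ and $a\ne b$. The subsequent constraints give

$$w_j\ge-\sum_{i>k}\beta_i\ge-\beta_k\qquad(j>k).$$

Let $m$ maximize $\mu_j$ over $j>k$. Then $d_{m+1}\ge\mu_m/2\ge-d_{k+1}$. If $a<b$, this would give $w_{m+1}\le-w_{k+1}<-\beta_k$, which is impossible. Thus $a>b$, and consequently $d_{k+1}>0$ and $\mu_k>0$.

Constraint $k$ is therefore active, and

$$w_{k+1}<\varepsilon_kY_k\le\tau_{k+1}.\tag{17}$$

Suppose that $j>k$ and $w_j<\tau_j$. If $\mu_j>0$, then $w_{j+1}=\varepsilon_j(w_j-\tau_j)<0$. If $\mu_j=0$, then $d_{j+1}\le0$, so $w_{j+1}\le0$. By induction, $w_{j+1}\le0$, and hence $d_{j+1}\le0$, for all $j>k$. Since $d_{m+1}\ge\mu_m/2$, we conclude that $\mu_m=0$.

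*Step 3: a solution has $\mu_j=0$ for $j<k$.* By Step 1, $\mu_{k-1}=0$. Suppose that the maximum of $\mu_j$ over $j<k$ is positive, and let $j\le k-2$ attain it. Then $d_{j+1}\ge\mu_j/2$, so that

$$|d_j|\le\mu_j\le L_jd_{j+1}.$$

Also $\xi_j\le L_j\xi_{j+1}$ by (15). For every $i$ we can write

$$w_i=(a-b)\varphi(d_i)+a\int_0^{\xi_i}\varphi'(d_i+h)\,dh.$$

Here $a>b$, and $\varphi'(h)=(Q-1)|h|^{Q-2}$ is nondecreasing in $|h|$. It follows that $w_{j+1}>0$ and $w_j\le L_j^{Q-1}w_{j+1}$. By (14), $\varepsilon_jw_j\le w_{j+1}$. So constraint $j$ is inactive, which contradicts $\mu_j>0$.

*Step 4: existence.* We have shown that any solution has the form $d=\mu n_k$, where $\mu>0$ is a root of

$$\Phi(\mu)=\langle g'(\xi+\mu n_k)-\lambda_kg'(\mu n_k),n_k\rangle+\beta_k.$$

By (16), $\Phi(0)<0$. Also $\Phi(\mu)\to\infty$ as $\mu\to\infty$, because $\lambda_k<1$. So a positive root exists.

At any positive root $\langle w,d\rangle=-\mu\beta_k<0$, and Step 1 applies. We check that $w\in S$. Constraint $k$ is active, and constraint $k-1$ holds by Step 1. The constraints $j>k$ hold by (17), since $w_i=0$ for $i\ge k+2$. The constraints $j\le k-2$ hold because $w_j=a\varphi(\xi_j)\le L_j^{Q-1}w_{j+1}$. Hence every positive root solves (6).

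*Step 5: uniqueness.* Write $R=R(\mu)=\|\xi+\mu n_k\|$. The equation $\Phi(\mu)=0$ reads

$$(\mu/R)^{Q-s}-\varepsilon_k\mu^{1-s}\big[R^{s-Q}\varphi(\xi_k-\varepsilon_k\mu)-\tau_k\big]=\lambda_k\|n_k\|^s.\tag{18}$$

At a root, the bracket is positive by Step 1 and (13). Since $\|n_k\|\ge1$, we get $\mu>t_kR$.

Suppose that there are two roots, and let $\mu$ range over the interval between them. There $\xi_k-\varepsilon_k\mu>0$, so $R/\mu=\|\xi/\mu+n_k\|$ is strictly decreasing. In particular $\mu>t_kR$ throughout the interval. Next, by (14),

$$\frac1Q\frac{dR^Q}{d\mu}=\mu^{Q-1}-\varepsilon_k\varphi(\xi_k-\varepsilon_k\mu)\ge(t_k^{Q-1}-\varepsilon_k)R^{Q-1}>0.$$

Hence the bracket in (18) is decreasing and positive on the interval. The left-hand side of (18) is then strictly increasing, which is a contradiction.

Thus $d^k$ is unique, and so are $v^k$ and $z^k$. Since $d=0$ does not solve (6), $x^k\notin S$.

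*Step 6: growth.* We have $\xi_k\le2(\xi_k-\varepsilon_k\mu)\le2R\le L_k\mu$. By convexity and (14),

$$R^Q\ge\|\xi\|^Q-Q\varepsilon_k\mu\,\xi_k^{Q-1}+\mu^Q\ge\|\xi\|^Q+\mu^Q/2.$$

Since $\mu>t_kR$, this gives

$$\|\xi^{k+1}\|^Q\ge(1+t_k^Q/2)\|\xi^k\|^Q.$$

Only two coordinates have changed. They are now $\xi_k-\varepsilon_k\mu\ge t_k/2$ and $\mu\in[t_{k+1}R,R]$, where $1\le R\le\Lambda^{k+1}$. Thus (15) holds for $k+1$, and the induction is complete. Finally, $\sum t_k^Q=\infty$ implies that $\|x^k\|\to\infty$. $\square$

For instance, take $f=\frac1p\|\cdot\|_p^p$ with $p>2$, and $\gamma_k=\gamma(k+1)^\alpha$ with $\gamma>\rho^{p-1}$ and $\alpha\ge0$. The classical method (1) is reliable if and only if $\alpha>(p-2)/2$. For every other $\alpha\ge0$, it diverges on an example in which all subproblems are uniquely solvable.

## 5 Errors in the proximal-projection method

We return to a general $f$ as in Section 2, and to parameters $\rho\le\rho_k\le\bar\rho$. The second method of [6] is the following.

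**Algorithm 2.** Given $x^k$, find $z^k$ and $v^k\in T(z^k)$ such that

$$y^k=z^k+\rho_kg'(v^k)\qquad\text{and}\qquad e^k=\gamma_kv^k+f'(y^k)-f'(x^k)$$

satisfy $\langle y^k-x^k,e^k\rangle\le\sigma D_f(y^k,x^k)$. Let $x^{k+1}$ minimize $D_f(\cdot,x^k)$ over $H_k=\{x:\langle x-y^k,v^k\rangle\le0\}$.

According to [6, Theorem 2], the weak accumulation points of $\{x^k\}$ are zeroes when $e^k\to0$ strongly. The authors ask whether this hypothesis is essential. It cannot be omitted, but it can be weakened.

**Theorem 6.**

*i) Let $\gamma_k=\gamma$, $\rho_k=\rho$, $\sigma=0$ and $\epsilon>0$. For some $T\in\mathcal H$, Algorithm 2 generates a sequence of distinct points, with $\sup\|e^k\|\le\epsilon$, which converges strongly to a point that is not a zero of $T$.*

*ii) Let $T\in\mathcal H$, and let $\{x^k\}$ be generated by Algorithm 2. If $\{e^k\}$ is bounded and $e^k/\gamma_k\to0$ weakly, then all weak accumulation points of $\{x^k\}$ are zeroes of $T$. This applies in particular when $e^k\to0$ weakly.*

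*Proof.* For (i), take a unit vector $u\in B^*$, and let $T_\rho(x)=\langle x,u\rangle u$. The function $m(t)=\langle g'(tu),u\rangle$ is continuous and strictly increasing, and $m(0)=0$. Choose a strictly decreasing sequence $t_k\to t>0$ with $\gamma m(t_0)\le\epsilon$ and $t_0-t\le\gamma m(t)$. Put

$$x^k=g'(t_ku),\qquad y^k=x^{k+1},\qquad v^k=T_\rho(y^k)=m(t_{k+1})u.$$

Then $e^k=[\gamma m(t_{k+1})-(t_k-t_{k+1})]u$, and the coefficient lies in $[0,\epsilon]$. Hence $\langle y^k-x^k,e^k\rangle\le0$.

Since $f'(x^k)-f'(y^k)$ is a positive multiple of $v^k$, the point $y^k$ is the required minimizer over $H_k$. By H2, $x^k\to g'(tu)$ strongly. The value of $T_\rho$ at this limit is $m(t)u\ne0$.

For (ii), the optimality conditions for $x^{k+1}$ give

$$f'(x^{k+1})=f'(x^k)-\alpha_kv^k,\qquad\alpha_k\ge0,\qquad\alpha_k\langle x^{k+1}-y^k,v^k\rangle=0.$$

Fix a zero $\bar x$. With $w^k$ as in (4), put

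$$b_k=\langle y^k-\bar x,v^k\rangle=\langle w^k-\bar x,v^k\rangle+(\rho_k-\rho)\langle g'(v^k),v^k\rangle.$$

Both terms on the right are nonnegative. Expanding the Bregman distances, we get

$$D_f(\bar x,x^k)-D_f(\bar x,x^{k+1})=D_f(x^{k+1},x^k)+\alpha_kb_k.$$

Thus $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and $\sum\alpha_kb_k<\infty$. By [6, Proposition 3(ii)],

$$(1-\sigma)D_f(y^k,x^k)\le D_f(x^{k+1},x^k)-\langle x^{k+1}-x^k,e^k\rangle.$$

As $\{e^k\}$ is bounded, H2 gives $y^k-x^k\to0$. Then $v^k\to0$ weakly by H3. In particular $\{v^k\}$ is bounded.

We claim that $\liminf b_k=0$. Otherwise $\sum\alpha_k<\infty$, so $\{f'(x^k)\}$ is a Cauchy sequence. By H2 and the inequality

$$D_f(x^j,x^k)\le\langle x^j-x^k,f'(x^j)-f'(x^k)\rangle,\tag{19}$$

the sequence $\{x^k\}$, and hence $\{y^k\}$, would converge strongly. This would give $b_k\to0$, a contradiction.

Let $\delta_k=(\sum_{j\ge k}\alpha_jb_j)^{1/2}+1/(k+1)$. Let $k'$ be the first index $j\ge k$ such that $b_j\le\delta_k$. Then

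$$\sum_{k\le j<k'}\alpha_j\le\delta_k^{-1}\sum_{j\ge k}\alpha_jb_j\le\delta_k\to0.$$

By (19) and H2, $x^{k'}-x^k\to0$. Moreover $b_{k'}\to0$.

For $t>0$, convexity gives $t\|g'(v)\|\le\langle g'(v),v\rangle+\sup_{\|u\|\le t}g(u)$. Therefore

$$\|y^{k'}-w^{k'}\|\le\frac{b_{k'}}t+\frac{\bar\rho}t\sup_{\|u\|\le t}g(u).$$

The last term tends to $0$ with $t$, because $g'$ is continuous and vanishes at $0$. It follows that $w^{k'}-x^k\to0$.

Finally, for any $(a,u)$ in the graph of $T_\rho$, monotonicity gives

$$\langle w^{k'}-a,u\rangle\le\langle w^{k'}-a,v^{k'}\rangle\le b_{k'}+\langle\bar x-a,v^{k'}\rangle\to0.$$

So every weak accumulation point $x$ of $\{x^k\}$ satisfies $\langle x-a,0-u\rangle\ge0$ for all such $(a,u)$. By maximality $0\in T_\rho(x)$, and hence $0\in T(x)$. $\square$
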